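\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Res}{\operatorname*{Res}}

\title{Disparity Without an Excluded Proxy:\\ Sharp Identification Conditions for an Unobserved Protected Class}
\author{Claude}
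\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auditors who cannot observe race infer it from proxies such as first name, surname and geolocation. The standard estimators of disparity then require that race, or else a designated proxy, has no direct association with the decision. We study what happens when race and all the proxies have one.
For finite proxies with full joint support whose class log-odds are known, additive (as under na\"ive Bayes) and sufficiently varied, we determine for every hierarchical interaction model of the approval probability whether disparity is identified. If the class enters the model at all, disparity is identified exactly when no term involves all the proxies and no two class-specific terms together involve all of them. An explicit formula then removes the bias of the probability-weighted estimator. With three proxies, all pairwise interactions are allowed.
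We next let each applicant have up to $k$ invalid proxies, chosen differently for each applicant, while the others are independent draws from linearly independent class tables. With known tables, $2k+1$ proxies are necessary and sufficient. With unknown tables, $4k+3$ proxies determine the joint law of class and decision, up to the names of the classes and at the parametric rate, whereas $4k+2$ in general do not.
\end{abstract}

\section{Introduction}

Lenders, insurers and tax agencies are asked to show that their decisions do not disadvantage protected classes, often without any record of who belongs to those classes. The usual remedy is a probabilistic proxy model. Bayesian Improved Surname Geocoding (BISG) combines census tables for surname and geolocation by the na\"ive Bayes rule \cite{elliott}, and its extension BIFSG adds the first name \cite{voicu}.

Chen, Kallus, Mao, Svacha and Udell \cite{chen} explained why audits based on such models go wrong. Thresholding the proxy probabilities creates two competing biases, one from variation of the outcome across proxy values and one from variation between classes at the same proxy value. Weighting by the probabilities removes the first. The second remains, and equals a normalized average of the conditional covariance between class and outcome. That covariance involves the missing label, and Chen et al.\ suggest external knowledge as a way to determine its sign. We ask when it can be computed from the auditor's own data.

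\subsection{Assessing disparity when the proxies affect the decision}

Some restriction is needed, since in the unrestricted model disparity is only partially identified \cite{kmz}. Sign restrictions give bounds \cite{elzayn}. For point identification, McCartan et al.\ \cite{birdie} use surname as an instrument: it must be independent of the decision given race, geolocation and observed covariates. Kurbucz \cite{kurbucz} likewise excludes the proxy score from the outcome equation. Zhu et al.\ \cite{zhu} use three proxies that are independent given both the class and the decision.

It is hard to name a proxy that deserves to be excluded. Geolocation carries income, first names carry age and social background, and surnames carry national origin and marital history \cite{dasanaike}. A loan officer may also react to any of them. And when a decision depends on several proxies, conditioning on the decision generally makes them dependent.

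Causal inference has methods for an unknown set of invalid instruments \cite{kang,sun} or invalid proxies \cite{yu}. There the invalid set is the same for all individuals, so some variables are still valid for everyone. In the models below, no proxy need be valid for everyone.

\paragraph{Main results}
All proxies in this paper take finitely many values, and the number of classes is arbitrary. Our contributions are as follows.

\begin{enumerate}
\item We classify all hierarchical interaction models of the approval probability according to whether they identify disparity (Theorem~\ref{thm:class}). The proxy model is assumed to be known, to have full support and additive log-odds, and to satisfy a checkable richness condition. The proxies may be dependent given the class. The outcome models of \cite{chen}, \cite{kmz} and \cite{birdie} are three entries in the classification.

\item In every identified case we express the between-class gap at each proxy value by an explicit formula in observable quantities. When the law of the proxies is known, this gives an unbiased corrected weighted estimator. Its variance bound depends on the conditioning of the proxy model, but not on the number of names or neighborhoods (Corollary~\ref{cor:weights}).

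\item Suppose that each applicant has at most $k$ invalid proxies, and that the others are independent draws from known, linearly independent class tables. A closed-form majority weight then recovers disparity from $2k+1$ proxies, and no method does so from fewer (Theorem~\ref{thm:majority}).

\item In the same model with \emph{unknown} tables, $4k+3$ proxies determine the joint law of class, decision and proxies up to the names of the classes. The rate is $N^{-1/2}$, uniformly over well-conditioned tables and class shares bounded below. The number $4k+3$ cannot be lowered (Theorem~\ref{thm:kruskal}).
\end{enumerate}

For $k=0$, the uniqueness in the last result is the full-rank case of Kruskal's theorem \cite{kruskal,amr}. Robust versions of that theorem tolerate a small perturbation of the distribution \cite{bcv}. Ours tolerates arbitrary errors in $k$ coordinates of every observation, a form of cellwise contamination \cite{alqallaf}.

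Two ingredients come from elsewhere. The condition that no two sets cover all indices is the $Q^2$ condition of secure multiparty computation \cite{hirt}. Products of centered scores are an established device for multiple robustness \cite{sun}; see also \cite{egami,guo} for debiased inference from conditionally independent measurements. We claim no novelty for the majority polynomial itself.

\section{Evaluating a decision that depends on the proxies}

We use the variables of \cite{chen}, with the proxy split into its components.

\begin{description}
\item[Decision $Y$] takes values in $\{0,1\}$, where $1$ is favorable.
\item[Protected class $A$] takes $m\ge2$ values, with shares $\pi_u=\pr(A=u)>0$. It is unobserved.
\item[Proxies $Z=(Z_1,\dots,Z_d)$] take values in a finite set $\cZ=\cZ_1\times\dots\times\cZ_d$. We write $[d]=\{1,\dots,d\}$ and $z_F=(z_j)_{j\in F}$.
\end{description}

The auditor observes $N$ independent copies of $(Y,Z)$. The \emph{mean group outcome} is $\mu(u)=\expect(Y\mid A=u)$, and the \emph{demographic disparity} between two fixed classes $a\ne b$ is $\delta=\mu(a)-\mu(b)$. A quantity is \emph{identified} in a model if any two members of the model with the same law of $(Y,Z)$ give it the same value. Put
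\[
p_u(z)=\pr(A=u\mid Z=z),\qquad f_u(z)=\expect(Y\mid A=u,Z=z),\qquad r=\sum_u p_uf_u .
\]
We call $f=(f_u)_u$ the \emph{decision rule}. The auditor can estimate $r(z)=\expect(Y\mid Z=z)$. By \cite[Theorem 3.1]{chen}, weighting outcomes by $p_u(Z)$ estimates $\mu(u)$ with asymptotic bias
\begin{equation}\label{eq:chen}
-\frac{\expect[\cov(\ind(A=u),Y\mid Z)]}{\pi_u}=-\frac1{\pi_u}\sum_v\expect\big[p_up_v\,(f_u-f_v)\big].
\end{equation}
The missing information is therefore the gap $f_u-f_v$.

\subsection{Interaction patterns}

For a family $\cG$ of subsets of $[d]$, let $V(\cG)$ be the space of functions $\sum_{F\in\cG}g_F(z_F)$, with arbitrary components $g_F$. The empty family gives the zero space.

\begin{definition}\label{def:pattern}
An \emph{interaction pattern} is a pair $\cH\subseteq\cG$ of families of subsets of $[d]$, each closed under taking subsets, with $\emptyset\in\cG$. Let $\cL(\cG,\cH)$ be the linear space of all $f$ of the form
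\[
f_u=g+h_u,\qquad g\in V(\cG),\quad h_u\in V(\cH).
\]
The model $\cM(\cG,\cH)$ consists of the $f\in\cL(\cG,\cH)$ with values in $[0,1]$.
\end{definition}

These are all the hierarchical analysis-of-variance models in $(A,Z_1,\dots,Z_d)$. We call the components of $g$ \emph{common} and those of $h_u$ \emph{class-specific}.

A pattern can also be read as a limit on how much a single decision takes into account. Consider a randomized procedure that inspects the variables $A,Z_1,\dots,Z_d$ one at a time, adaptively, and then decides. Suppose that the set of inspected proxies always lies in $\cG$, and lies in $\cH$ whenever $A$ is inspected. Its approval probability is an average of sums of indicators of approving paths, so it belongs to $\cM(\cG,\cH)$. Consulting a variable such as income, whose distribution depends on race and geolocation, counts as inspecting race and geolocation.

\begin{definition}\label{def:additive}
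The law of $(A,Z)$ is \emph{logit-additive} if $\pr(Z=z)>0$ for all $z\in\cZ$ and, for some positive functions $q_{uj}$,
\[
p_u(z)=\frac{\prod_jq_{uj}(z_j)}{\sum_v\prod_jq_{vj}(z_j)}.
\]
\end{definition}

This covers na\"ive Bayes with positive tables. It also covers multinomial logistic regression on the categorical proxies, with any full-support law of $Z$.

We need each proxy to give a sufficient variety of evidence about the class. For a class $u$ and an integer $t\ge0$, let $W_{u,t}$ be the set of integer vectors $n=(n_v)_v$ with $n_u=-t$, $n_v\ge0$ for $v\ne u$, and $\sum_vn_v=0$. Such a vector has \emph{level} $t=\|n\|_1/2$. Put
\[
W=\bigcup_u\bigcup_{t=0}^dW_{u,t},\qquad q_j^n=\prod_vq_{vj}^{\,n_v},\qquad q^n(z)=\prod_jq_j^n(z_j).
\]
Thus $q_j^n$ is a product of at most $d$ likelihood ratios of proxy $j$, and $q_j^0=1$.

\begin{definition}\label{def:rich}
A logit-additive law is \emph{rich} if, for each $j$, the functions $q_j^n$, $n\in W$, are linearly independent on $\cZ_j$.
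\end{definition}

For two classes, this says that each ratio $q_{aj}/q_{bj}$ takes at least $2d+1$ values. In general it holds for almost every choice of the $q_{uj}$ once $|\cZ_j|\ge|W|$ for all $j$, because distinct Laurent monomials are linearly independent. For six races and three proxies, $|W|\le331$.

\subsection{Invalid proxies and the majority-weighted estimator}

Our second model allows the proxy model itself to be wrong. A \emph{table system} $Q$ consists of probability vectors $Q_{uj}$ on $\cZ_j$ such that, for each $j$, the $m$ vectors $Q_{uj}$ are linearly independent. Neither positivity nor richness is required.

\begin{definition}\label{def:invalid}
An unobserved random set $J\subseteq[d]$ is an \emph{invalid set} relative to $Q$ if, given $(A,Y,J,Z_J)$, the proxies $Z_j$ with $j\notin J$ are independent with laws $Q_{Aj}$. The joint law of $(A,Y,J,Z_J)$ is unrestricted. There are \emph{at most $k$ invalid proxies per applicant} if $|J|\le k$ almost surely.
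\end{definition}

One applicant may carry a spouse's surname, a second may be judged on a first name, and a third on an address. Which proxies are invalid may depend on both the class and the decision. When $k\ge1$, the proxies need not be independent given $A$ and need not follow the tables. The model includes a na\"ive Bayes population whose lender sees $A$ and adaptively inspects at most $k$ proxies: take $J$ to be the inspected set.

By linear independence, there are scores $L_{uj}:\cZ_j\to\R$ with
\begin{equation}\label{eq:dual}
\sum_{z_j}L_{uj}(z_j)Q_{vj}(z_j)=\ind(u=v)\qquad\text{for all }u,v.
\end{equation}

\begin{definition}\label{def:majority}
The \emph{majority weight} and the \emph{majority-weighted estimator} are
\[
M_u(z)=\sum_{|I|>d/2}\ \prod_{j\in I}L_{uj}(z_j)\prod_{j\notin I}\big(1-L_{uj}(z_j)\big),
\qquad
\hat\mu_M(u)=\frac{\sum_{i=1}^NM_u(Z^{(i)})Y^{(i)}}{\sum_{i=1}^NM_u(Z^{(i)})},
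\]
where $I$ ranges over subsets of $[d]$ and $(Y^{(i)},Z^{(i)})$ is the $i$th observation.
\end{definition}

\subsection{Toy examples}

In both examples there are two classes of equal size. Each proxy points to $a$ or to $b$. Given the class, the proxies are independent and each is correct with probability $0.8$.

\begin{example}\label{ex:two}
The proxies are surname and neighborhood. A lender approves members of class $a$ at rate $53\%$ if their surname points to $a$, and $98\%$ otherwise. It approves members of class $b$ at rate $47\%$ if their neighborhood points to $b$, and $2\%$ otherwise. Then $\mu(a)=62\%$ and $\mu(b)=38\%$. Yet the approval rate in each of the four observable cells is exactly $50\%$. The auditor cannot distinguish this lender from one that tosses a coin, although each decision uses only one proxy.
\end{example}

\begin{example}\label{ex:three}
Now add the first name. The score $L_{aj}$ is $4/3$ when proxy $j$ points to $a$, and $-1/3$ otherwise. If $V$ proxies point to $a$, the weights are:
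\begin{center}
\begin{tabular}{lcccc}
\toprule
& $V=0$ & $V=1$ & $V=2$ & $V=3$\\
\midrule
Proxy probability $p_a$ & $1/65$ & $1/5$ & $4/5$ & $64/65$\\
Majority weight $M_a$ & $11/27$ & $-29/27$ & $56/27$ & $16/27$\\
\bottomrule
\end{tabular}
\end{center}
Given the class and any one proxy, $M_a$ has mean $\ind(A=a)$. So it recovers the true disparity of every lender that uses one proxy per decision, whichever proxy that is. The weights are largest in magnitude for applicants whose proxies disagree. These are the applicants that a threshold of $0.9$ discards.
\end{example}

\section{Identification of disparity}\label{sec:theorems}

We treat in turn a known proxy model, known tables with invalid proxies, and unknown tables. The proofs are in Appendix~\ref{app}.

\subsection{Known proxy model}

We first define the operators that recover the gap $f_u-f_v$. Fix a rich logit-additive law. Then $\R^{\cZ_j}$ is the direct sum of the lines spanned by the $q_j^n$, $n\in W$, and the orthogonal complement of their span in $L^2(Z_j)$. Let $E_{j,n}$, $n\in W$, and $E_{j,*}$ be the projections associated with this direct sum. For $\kappa\in(W\cup\{*\})^d$, put
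\[
E_\kappa=E_{1,\kappa_1}\otimes\dots\otimes E_{d,\kappa_d},\qquad \supp\kappa=\{j:\kappa_j\ne0\}.
\]
Let $T(\kappa)$ be the least positive integer that is not the level of an entry of $\kappa$; the symbol $*$ has no level. Finally, let $\xi_u=1-1/p_u$, which is minus the odds against class $u$, and define
\begin{equation}\label{eq:R}
R_{uv}\,r=\sum_{\kappa:\ \supp\kappa\in\cH}E_\kappa\Big[\big(\xi_v^{T(\kappa)}-\xi_u^{T(\kappa)}\big)\,r\Big].
\end{equation}
This linear operator depends only on $\cH$ and the law of $(A,Z)$.

If $\cH$ is the empty family, then $f_u=r$ for all $u$ and the bias \eqref{eq:chen} vanishes. The following theorem covers every other pattern.

\begin{theorem}\label{thm:class}
Fix a rich logit-additive law of $(A,Z)$ and a pattern $(\cG,\cH)$ in which $\cH$ is not the empty family. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item the disparity $\delta$ is identified in $\cM(\cG,\cH)$;
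\item the whole decision rule $f$ is identified in $\cM(\cG,\cH)$;
\item $[d]\notin\cG$, and $F\cup F'\ne[d]$ for all $F,F'\in\cH$.
\end{enumerate}
If (c) holds, then every $f\in\cL(\cG,\cH)$ satisfies
\begin{equation}\label{eq:inversion}
f_u-f_v=R_{uv}\,r,\qquad f_u=r+\sum_vp_v\,R_{uv}\,r.
\end{equation}
If (c) fails, then, with or without richness, $\cM(\cG,\cH)$ contains rules with $\delta>0$, $\delta=0$ and $\delta<0$ that give the same law of $(Y,Z)$.
\end{theorem}

Table~\ref{tab:class} lists some cases. The entries credited to earlier work are known there under weaker conditions on the proxy model. The fourth row shows that the surname instrument of \cite{birdie} may have an arbitrary direct effect, provided that this effect is additive and common to the classes. The sixth row is the model with all pairwise interactions among race, first name, surname and geolocation.

\begin{table}[h]
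\centering
\caption{Cases of Theorem~\ref{thm:class}. Here $z_1$ is surname, $z_2$ is geolocation and $z_3$ is first name. All displayed functions are unknown and arbitrary.}\label{tab:class}
\smallskip
\begin{tabular}{cll}
\toprule
$d$ & Approval probability $f_u(z)$ & Is $\delta$ identified?\\
\midrule
2 & $g(z_1,z_2)$ & yes \cite{chen}\\
2 & $h_u(z_1,z_2)$ & no \cite{kmz}\\
2 & $h_u(z_2)$ & yes \cite{birdie}\\
2 & $g(z_1)+h_u(z_2)$ & yes\\
2 & $h_{u1}(z_1)+h_{u2}(z_2)$ & no\\
3 & $\sum_{i<j}g_{ij}(z_i,z_j)+\sum_jh_{uj}(z_j)$ & yes\\
3 & $h_{u1}(z_1,z_3)+h_{u2}(z_2)$ & no\\
\bottomrule
\end{tabular}
\end{table}

Some richness is necessary. Take two classes, $d=2$ and an informative binary proxy $Z_1\in\{0,1\}$, and put $\tau(z_2)=1/(p_a(1,z_2)-p_a(0,z_2))$. This function has constant sign, and $p_a\tau=z_1+p_a(0,z_2)\tau(z_2)$ is additive. Adding a small multiple of $(\ind(u=a)-p_a)\tau$ to the rule $f_u=1/2$ therefore stays within the fourth row of the table and changes $\delta$ without changing $r$.

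Substituting \eqref{eq:inversion} into \eqref{eq:chen} corrects the weighted estimator. Let $R_{uv}^*$ be the adjoint of $R_{uv}$ in $L^2(Z)$, and define
\[
w_u=p_u+\sum_vR_{uv}^*(p_up_v),\qquad \hat\mu_C(u)=\frac1{N\pi_u}\sum_{i=1}^Nw_u(Z^{(i)})Y^{(i)}.
\]
These weights use the law of $Z$. Under na\"ive Bayes, that law is given by the tables and class shares.

\begin{corollary}\label{cor:weights}
In the setting of Theorem~\ref{thm:class}, suppose that (c) holds.
\begin{enumerate}[label=(\roman*)]
\item The estimator $\hat\mu_C(u)$ is unbiased on $\cM(\cG,\cH)$. For an arbitrary rule $f$, with norms in $L^2(A,Z)$,
\[
|\expect\hat\mu_C(u)-\mu(u)|\le\pi_u^{-1}\,\|w_u(Z)-\ind(A=u)\|\min_{f^\circ\in\cL(\cG,\cH)}\|f_A(Z)-f^\circ_A(Z)\|.
\]
\item Suppose that all ratios $q_{uj}/q_{vj}$ and $\pr(Z=z)/\prod_j\pr(Z_j=z_j)$ lie in $[1/K,K]$, and that each Gram matrix of $(q_j^n)_{n\in W}$ in $L^2(Z_j)$ has least eigenvalue at least $1/K$. Then the variance of $\hat\mu_C(u)$ is at most $C/N$, where $C$ depends only on $m$, $d$ and $K$.
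\end{enumerate}
\end{corollary}

With three proxies, then, the bias can be confined to interactions of order three and higher in $(A,Z)$. The constant in (ii) can be large, and we do not claim that $w_u$ minimizes the variance. The next corollary relaxes the probability scale and the knowledge of the proxy model.

\begin{corollary}\label{cor:ext}
In the setting of Theorem~\ref{thm:class}, suppose that (c) holds.
\begin{enumerate}[label=(\roman*)]
\item Let $\Phi:\R\to(0,1)$ be a known nonconstant real-analytic link, such as the logistic function, and let $f_u=\Phi(\eta_u)$ with $\eta\in\cL(\cG,\cH)$. Then almost every $\eta$ has a neighborhood on which $\eta\mapsto r$ is injective.
\item Let $d\ge3$, and let the law of $(A,Z)$ be an unknown rich na\"ive Bayes law with $m$ classes. For $f\in\cM(\cG,\cH)$, the law of $(A,Y,Z)$ is identified up to a permutation of the classes.
\end{enumerate}
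\end{corollary}

\subsection{Known tables with invalid proxies}

\begin{theorem}\label{thm:majority}
Fix a table system $Q$.
\begin{enumerate}[label=(\roman*)]
\item If $J$ is an invalid set relative to $Q$, then for all $u$ and $y$,
\[
\big|\expect[M_u(Z)\ind(Y=y)]-\pr(A=u,Y=y)\big|\le\big(1+\max_z|M_u(z)|\big)\,\pr(|J|\ge d/2).
\]
\item For every $\epsilon\in(0,1]$, there are two laws with invalid sets satisfying $|J|\le\lceil d/2\rceil$ and $\pr(J\ne\emptyset)\le\epsilon$ that have the same marginals for $(Y,Z)$ and for $(A,Z)$, but have disparities $0$ and $\epsilon$.
\end{enumerate}
In particular, with at most $k$ invalid proxies per applicant, $\delta$ is identified if and only if $d\ge2k+1$. In that case $\hat\mu_M(u)-\mu(u)=O_{\pr}(N^{-1/2})$.
\end{theorem}

Part (i) is also useful when there is no hard limit on $|J|$. If each of three proxies is independently invalid with probability $\epsilon$, the asymptotic bias is $O(\epsilon^2)$. Part (ii) shows that a bound in terms of $\pr(|J|\ge d/2)$ cannot be better than linear.

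\subsection{Unknown tables}

Census tables describe a general population, which may differ from a lender's applicants, and many useful proxies have no table. We now let both $Q$ and $J$ be unknown.

Fix $m$, $k$ and $\cZ$. For $\sigma>0$, let $\cP_\sigma$ be the set of laws of $(A,Y,Z)$ that have all $\pi_u\ge\sigma$ and have at most $k$ invalid proxies per applicant relative to some table system whose matrices $(Q_{uj})_u$ have least singular value at least $\sigma$. Every law with at most $k$ invalid proxies per applicant lies in some $\cP_\sigma$. Write $P_{YZ}$ for the observable marginal of $P$, and $P^\varpi$ for $P$ with its classes renamed by a permutation $\varpi$.

\begin{theorem}\label{thm:kruskal}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $d\ge4k+3$. There is a constant $C$, depending on $m$, $k$, $\cZ$ and $\sigma$, such that
\begin{equation}\label{eq:lip}
\min_\varpi\|P^\varpi-P'\|_1\le C\,\|P_{YZ}-P'_{YZ}\|_1\qquad\text{for all }P,P'\in\cP_\sigma.
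\end{equation}
Hence the law of $(A,Y,Z)$ is identified up to the names of the classes. If $\hat P\in\cP_\sigma$ minimizes the $\ell_1$ distance from $\hat P_{YZ}$ to the empirical law of $(Y,Z)$, then
\[
\sup_{P\in\cP_\sigma}\expect\min_\varpi\|\hat P^\varpi-P\|_1\le2C\sqrt{2|\cZ|/N}.
\]
\item Let there be two classes and binary proxies. If $d\le4k+2$, the unordered pair of class shares is not identified in $\bigcup_\sigma\cP_\sigma$. If $d\le4k+1$, neither is $|\delta|$.
\end{enumerate}
\end{theorem}

The tables themselves need not be identified: a proxy that is invalid for everyone reveals nothing about its table. The theorem recovers the classes regardless. Naming them takes outside information, such as the order of their sizes when these are distinct. For two classes, $|\delta|$ requires none. The constant $C$ comes from a compactness argument, and we make no claim about the cost of computing $\hat P$.

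\section{Numerical results}

We compare the estimators in the population of Example~\ref{ex:three}, using exact large-sample limits. The lender follows
\[
f_u(z)=0.2+\tau\,\ind(u=a)+\beta V.
\]
Here $\tau$ is a direct effect of the class and $\beta$ is a direct effect of each proxy. Each limit is linear in $(\tau,\beta)$. It is computed from the probabilities $0.008$, $0.096$, $0.384$, $0.512$ of $V=0,1,2,3$ in class $a$, which are reversed in class $b$. The instrument estimator solves the identifying equations of \cite{birdie}, with surname excluded and the other two proxies as controls.

\begin{table}[h]
\centering
\caption{Large-sample limits of estimators of $\delta$, rounded to three decimals.}\label{tab:num}
\smallskip
\begin{tabular}{llcc}
\toprule
& Limit & $\tau=0.1$, $\beta=0.2$ & $\tau=-0.18$, $\beta=0.1$\\
\midrule
True disparity & $\tau+1.8\beta$ & 0.460 & 0\\
\midrule
Thresholded at $0.9$ & $0.969\tau+3\beta$ & 0.697 & 0.126\\
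Thresholded at $0.5$ & $0.792\tau+2.04\beta$ & 0.487 & 0.061\\
Probability-weighted & $0.661\tau+1.8\beta$ & 0.426 & 0.061\\
Surname instrument & $\tau+2.867\beta$ & 0.673 & 0.107\\
Majority-weighted & $\tau+1.8\beta$ & 0.460 & 0\\
\bottomrule
\end{tabular}
\end{table}

In Table~\ref{tab:num}, probability weighting has the right coefficient on $\beta$, the instrument has the right coefficient on $\tau$, and thresholding has neither. The second lender satisfies demographic parity, and only the majority weights report this.

The cost in variance is moderate here. With the class shares known, the sample mean of $2(M_a-M_b)(Y-\frac12)$ is unbiased for $\delta$ and has variance at most $\expect(M_a-M_b)^2/N<4.8/N$. The corresponding bound with true labels is $1/N$.

\section{Conclusions}

Disparity can be identified even when the protected class and every proxy affect the decision. For rich logit-additive proxy models, Theorem~\ref{thm:class} says exactly which interactions must be absent, and turns the bias term of Chen et al.\ into an observable quantity. Theorems~\ref{thm:majority} and~\ref{thm:kruskal} give the number of proxies needed to recover the joint law of class and decision when each applicant has up to $k$ invalid ones: $2k+1$ with tables and $4k+3$ without.

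These results replace exclusion by other substantive assumptions, which an auditor must still defend. For nonlinear links we prove only local identification. With unknown tables, we leave open whether the disparity alone is identified from exactly $4k+2$ proxies. Efficient algorithms for that setting, and validation on data with self-reported race, also remain to be developed.

\appendix
\section{Proofs for Section~\ref{sec:theorems}}\label{app}

\subsection{Known proxy model}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Since the law of $(A,Z)$ is fixed, (b) implies (a). We show that (c) implies \eqref{eq:inversion}, and hence (b), and then that (a) fails when (c) fails.

\emph{Step 1: the projections.} The operators $E_\kappa$ sum to the identity. Suppose that a function $\psi$ does not depend on $z_j$, and let $n\in W$. As a function of $z_j$ with the other coordinates fixed, $q^n\psi$ is a multiple of $q_j^n$. Therefore
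\begin{equation}\label{eq:kill}
E_\kappa(q^n\psi)=0\qquad\text{if $\psi$ does not depend on $z_j$ and $\kappa_j\ne n$.}
\end{equation}
With $n=0$, this shows that $E_\kappa$ annihilates functions of $z_F$ unless $\supp\kappa\subseteq F$. As $\cH$ is closed under taking subsets,
\begin{equation}\label{eq:expand}
h=\sum_{\kappa:\ \supp\kappa\in\cH}E_\kappa h\qquad\text{for all }h\in V(\cH).
\end{equation}

\emph{Step 2: clearing the denominator of the proxy model.} Let $e_v$ denote the unit vector of class $v$. Then $p_v/p_u=q^{e_v-e_u}$, so $\xi_u=-\sum_{v\ne u}q^{e_v-e_u}$. Hence $\xi_u^t$ is a linear combination of the $q^n$ with $n\in W_{u,t}$. Since $1-\xi_u=1/p_u$, for $1\le T\le d$ we have
\[
(1-\xi_u^T)\,p_v=q^{e_v-e_u}\sum_{t=0}^{T-1}\xi_u^t.
\]
For $v=u$, the right side is $1$ plus a combination of the $q^n$ with $n\in W_{u,t}$, $1\le t\le T-1$. For $v\ne u$, it is a combination of the $q^n$ with $n\in W_{u,t}$, $1\le t\le T$. Now let $f_v=g+h_v$ as in Definition~\ref{def:pattern}, so that $r=g+\sum_vp_vh_v$. It follows that
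\begin{equation}\label{eq:key}
(1-\xi_u^T)\,r=f_u-\xi_u^Tg+\sum_{n\in W\setminus\{0\}}q^n\tilde h_n
\end{equation}
for some $\tilde h_n\in V(\cH)$, depending on $u$ and $T$.

\emph{Step 3: removing the two error terms.} Assume (c). Fix $\kappa$ with $\supp\kappa\in\cH$, and put $T=T(\kappa)$. At most $d-1$ entries of $\kappa$ are nonzero, so $T\le d$.

Because $[d]\notin\cG$, each component $g_F$ of $g$ omits some coordinate $j$. The entry $\kappa_j$ is not of level $T$, so \eqref{eq:kill} gives $E_\kappa(q^ng_F)=0$ for every $n\in W_{u,T}$. Thus $E_\kappa(\xi_u^Tg)=0$.

Each component of $\tilde h_n$ depends only on $z_F$ for some $F\in\cH$. By (c), there is an index $j\notin F\cup\supp\kappa$. At this index $\kappa_j=0\ne n$, so \eqref{eq:kill} gives $E_\kappa(q^n\tilde h_n)=0$.

Applying $E_\kappa$ to \eqref{eq:key} now yields, for every class $u$,
\[
E_\kappa f_u=E_\kappa\big[(1-\xi_u^{T(\kappa)})\,r\big].
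\]
Subtract the same identity for $v$, and sum over $\kappa$. Since $f_u-f_v=h_u-h_v\in V(\cH)$, \eqref{eq:expand} gives $f_u-f_v=R_{uv}r$. The second identity in \eqref{eq:inversion} follows from $f_u-r=\sum_vp_v(f_u-f_v)$.

\emph{Step 4: necessity.} Suppose that (c) fails. We construct $\varphi\in\cL(\cG,\cH)$ with $\sum_up_u\varphi_u=0$ and $\varphi_a>0>\varphi_b$ everywhere.

If $[d]\in\cG$, take $\varphi_u=\ind(u=a)-p_a$. This lies in $\cL(\cG,\cH)$ because $\emptyset\in\cH$. Otherwise two members of $\cH$ cover $[d]$, so $\cH$ contains a set $F$ and its complement. Take
\[
\varphi_a=\prod_{j\in F}\frac{q_{bj}}{q_{aj}},\qquad \varphi_b=-\prod_{j\notin F}\frac{q_{aj}}{q_{bj}},\qquad\varphi_u=0\ \text{ for }u\ne a,b.
\]
Both $p_a\varphi_a$ and $-p_b\varphi_b$ equal $\prod_{j\in F}q_{bj}\prod_{j\notin F}q_{aj}$ divided by $\sum_v\prod_jq_{vj}$, as required.

For small $|\epsilon|$, the rule $f=\frac12+\epsilon\varphi$ lies in $\cM(\cG,\cH)$ and has $r\equiv\frac12$. Its disparity has the sign of $\epsilon$.
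\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
(i) Let $f^\circ\in\cL(\cG,\cH)$ and $r^\circ=\sum_vp_vf_v^\circ$. By \eqref{eq:inversion},
\[
\expect[w_uf^\circ_A]=\expect[w_ur^\circ]=\expect\Big[p_u\Big(r^\circ+\sum_vp_vR_{uv}r^\circ\Big)\Big]=\expect[p_uf_u^\circ]=\expect[\ind(A=u)f^\circ_A].
\]
So for any rule $f$, the bias is $\pi_u^{-1}\expect[(w_u-\ind(A=u))(f_A-f_A^\circ)]$. Apply the Cauchy--Schwarz inequality.

(ii) In $L^2(Z_j)$, the coefficient of $q_j^n$ in the decomposition of a unit vector has absolute value at most $\sqrt K$, and $|q_j^n|\le K^d$. Thus $\|E_{j,n}\|\le K^{d+1/2}$, while $\|E_{j,*}\|\le1$. Under the product of the marginal laws, the norm of $E_\kappa$ is the product of the norms of its factors. Passing to the law of $Z$ changes an operator norm by a factor of at most $K$. Moreover $|\xi_u|\le mK^d$, $\pi_u\ge1/(mK^d)$, and \eqref{eq:R} has at most $(|W|+1)^d$ terms. Hence $\|R_{uv}\|$ and $\|w_u\|/\pi_u$ are bounded in terms of $m$, $d$ and $K$. The variance is at most $\|w_u\|^2/(N\pi_u^2)$.
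\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
(i) By \eqref{eq:inversion}, the linear map $f\mapsto r$ is injective on $\cL(\cG,\cH)$. At a constant $\eta\equiv c$ with $\Phi'(c)\ne0$, the derivative of $\eta\mapsto r$ is $\Phi'(c)$ times this map. Some maximal minor of the Jacobian is therefore a nonzero analytic function of $\eta$. Off its zero set, which is null, the map is an immersion and hence locally injective.

(ii) Richness implies that the functions $q_{uj}/q_{aj}$ are linearly independent over $u$. So the laws of $Z_j$ given $A=u$ form a table system. Theorem~\ref{thm:kruskal}(i), applied with $k=0$ and a constant decision, determines the law of $(A,Z)$ from that of $Z$ up to a permutation. Then \eqref{eq:inversion} determines $f$.
\end{proof}

\subsection{Known tables}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
(i) Condition on $(A,Y,J,Z_J)$ with $|J|<d/2$. The weight $M_u$ is multilinear in the scores. By independence and \eqref{eq:dual}, its conditional mean is obtained by replacing $L_{uj}$ with $\ind(A=u)$ for each $j\notin J$.

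If $A\ne u$, only sets $I\subseteq J$ can contribute, and none has more than $d/2$ elements. The conditional mean is $0$. If $A=u$, only sets $I\supseteq[d]\setminus J$ can contribute, and all of them have more than $d/2$ elements. Their terms sum to $\prod_{j\in J}(L_{uj}+1-L_{uj})=1$. Thus $M_u(Z)-\ind(A=u)$ has conditional mean zero on $\{|J|<d/2\}$. Elsewhere its absolute value is at most $1+\max|M_u|$.

(ii) Take $F\subseteq[d]$ with $|F|=\lceil d/2\rceil$, and let $H=\bigotimes_{j\in F}Q_{bj}\otimes\bigotimes_{j\notin F}Q_{aj}$. Let all classes have equal shares. Mark a fraction $\epsilon$ of class $a$ and of class $b$. Marked applicants have $Z\sim H$, with $J=F$ in class $a$ and $J=[d]\setminus F$ in class $b$. Everyone else has $J=\emptyset$.

Under the first law, every decision is an independent fair coin. Under the second, marked members of $a$ are approved, marked members of $b$ are rejected, and the other decisions are fair coins. In both laws $J$ is an invalid set, $(A,Z)$ has the same distribution, and $Y$ is a fair coin independent of $Z$. The disparities are $0$ and $\epsilon$.

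If $d\le2k$, then $\lceil d/2\rceil\le k$, and (ii) rules out identification. If $d\ge2k+1$, then (i) shows that the numerator and denominator of $\hat\mu_M(u)$, divided by $N$, are averages of bounded variables with means $\pi_u\mu(u)$ and $\pi_u>0$.
\end{proof}

\subsection{Unknown tables}

Regard measures on $\cZ$ as tensors in $\bigotimes_j\R^{\cZ_j}$. A \emph{point} is a tuple $x=(x_1,\dots,x_d)$ of probability vectors; an example is $Q_u=(Q_{uj})_j$. Put $\Delta(x,x')=\{j:x_j\ne x_j'\}$. Note that two distinct probability vectors are linearly independent.

Let $B(x)$ be the span of the product tensors whose $j$th factor is $x_j$ for all but at most $k$ indices $j$. By Definition~\ref{def:invalid}, a law with at most $k$ invalid proxies per applicant satisfies
\[
\pr(A=u,\,Y=y,\,Z=\cdot\,)\in B(Q_u).
\]
A product functional $\phi=\bigotimes_j\phi_j$ annihilates $B(x)$ if $\phi_j(x_j)=0$ for at least $k+1$ indices.

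We view the scores $L_{uj}$ in \eqref{eq:dual} as functionals, and write $L'_{uj}$ for the scores of a second table system $Q'$. Given a basis of each $\R^{\cZ_j}$, a \emph{monomial} $\kappa=\bigotimes_j\kappa_j$ is a product of basis vectors. It \emph{occurs} in a tensor if its coefficient there is nonzero. We write $\kappa_j^*$ for the coordinate functional of the basis vector $\kappa_j$.

The first lemma matches the classes of two representations of the same tensor.

\begin{lemma}\label{lem:match}
Let $d\ge4k+3$, and let $Q,Q'$ be table systems. Suppose that $t_v\in B(Q_v)$ and $t_v'\in B(Q_v')$ for all $v$, and that $\sum_vt_v=\sum_vt_v'$. If $t_u\ne0$, then $|\Delta(Q_u,Q_v')|\le2k$ for some $v$.
\end{lemma}

\begin{proof}
Suppose that $|\Delta(Q_u,Q'_v)|\ge2k+1$ for all $v$. We construct a product functional that annihilates every term in the two sums except $t_u$.

Choose bases containing the vectors $Q_{uj}$. Among the monomials $\kappa$ occurring in $t_u$, take one for which $F=\{j:\kappa_j\ne Q_{uj}\}$ is maximal under inclusion. Then $|F|\le k$. Put $\phi_j=\kappa_j^*$ for $j\in F$. By maximality, $\kappa$ is the only occurring monomial that agrees with $\kappa$ on $F$. So $\phi(t_u)\ne0$ for any choice of the remaining factors with $\phi_j(Q_{uj})\ne0$.

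Call a label $v$ \emph{allowed} at $j$ if $Q_{uj}\notin\operatorname{span}\{Q'_{v'j}:v'\ne v\}$. If no label other than $v$ is allowed at $j$, then linear independence gives $Q_{uj}\in\operatorname{span}\{Q'_{vj}\}$, so $Q_{uj}=Q'_{vj}$. Hence every $j\in\Delta(Q_u,Q_v')$ has an allowed label other than $v$. Since $m\ge2$, every index has some allowed label.

Choose $2k+2$ indices outside $F$, and an allowed label at each, so as to minimize the largest number of times that one label is used. We claim that this number is at most $k+1$. Otherwise some label $v$ is used at least $k+2$ times, and at most $k$ chosen indices carry other labels. The set $\Delta(Q_u,Q'_v)\setminus F$ has at least $k+1$ elements, so it contains an index $j$ that is either unchosen or labeled $v$. If $j$ is unchosen, let it replace a chosen index labeled $v$. In either case, give $j$ an allowed label other than $v$. This lowers the largest count, contrary to the choice.

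At a chosen index $j$ with label $v$, take $\phi_j$ to be nonzero on $Q_{uj}$ and zero on $Q'_{v'j}$ for all $v'\ne v$. By the claim, each $Q'_{v'}$ is annihilated in at least $k+1$ coordinates, so $\phi(t'_{v'})=0$ for all $v'$. At least $d-k-(2k+2)\ge k+1$ indices remain. There take $\phi_j=L_{uj}$, so that $\phi(t_v)=0$ for all $v\ne u$. Since $\phi(t_u)\ne0$, the two sums cannot be equal.
\end{proof}

To compare matched classes we need a space that contains $B(x)+B(x')$ and behaves well under limits. Let $U(x,x')$ be the space of tensors annihilated by every product functional $\phi$ for which there are \emph{disjoint} sets $I,I'$ of size $k+1$ with
\[
\phi_j(x_j)=0\quad(j\in I),\qquad\phi_j(x_j')=0\quad(j\in I').
\]
Clearly $B(x)+B(x')\subseteq U(x,x')$. Moreover,
\begin{equation}\label{eq:closed}
x^{(i)}\to x,\quad x'^{(i)}\to x',\quad s^{(i)}\in U(x^{(i)},x'^{(i)}),\quad s^{(i)}\to s\qquad\Longrightarrow\qquad s\in U(x,x').
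\end{equation}
Indeed, let $\mathbf 1$ be the total-mass functional. If $\phi_j(x_j)=0$, then $\phi_j-\phi_j(x_j^{(i)})\mathbf 1$ annihilates $x_j^{(i)}$ and converges to $\phi_j$. The same holds for $x'$. So each functional in the definition of $U(x,x')$ is a limit of functionals that annihilate $s^{(i)}$.

\begin{lemma}\label{lem:direct}
Let $d\ge4k+3$, and let $Q,Q'$ be table systems with $|\Delta(Q_v,Q_v')|\le2k$ for all $v$. If $s_v\in U(Q_v,Q_v')$ for all $v$ and $\sum_vs_v=0$, then every $s_v$ is zero.
\end{lemma}

\begin{proof}
Suppose that $s_u\ne0$. It suffices to find a product functional $\phi$ with $\phi(s_u)\ne0$ that has $\phi_j=L_{uj}$ at $k+1$ indices and $\phi_j=L'_{uj}$ at $k+1$ other indices. Such a functional annihilates $s_v$ for all $v\ne u$, which contradicts $\sum_vs_v=0$.

Write $x=Q_u$, $x'=Q_u'$ and $\Delta=\Delta(x,x')$. Choose bases containing both $x_j$ and $x_j'$. For a monomial $\kappa$, put
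\[
D(\kappa)=\{j:\kappa_j\ne x_j\},\qquad D'(\kappa)=\{j:\kappa_j\ne x_j'\},\qquad F(\kappa)=D(\kappa)\setminus\Delta=D'(\kappa)\setminus\Delta.
\]
Then $D(\kappa)\cup D'(\kappa)=F(\kappa)\cup\Delta$. If $\kappa$ occurs in $s_u$, then $\bigotimes_j\kappa_j^*$ does not annihilate $s_u$. So there are no disjoint sets $I\subseteq D(\kappa)$ and $I'\subseteq D'(\kappa)$ of size $k+1$. By Hall's theorem,
\begin{equation}\label{eq:three}
|D(\kappa)|\le k\quad\text{or}\quad|D'(\kappa)|\le k\quad\text{or}\quad|F(\kappa)\cup\Delta|\le2k+1.
\end{equation}
Let $F$ be maximal under inclusion among the sets $F(\kappa)$ of occurring monomials.

\emph{Case 1: $|F\cup\Delta|\le2k+1$.} Take an occurring $\kappa$ with $F(\kappa)=F$, and put $\phi_j=\kappa_j^*$ on $F\cup\Delta$. By maximality of $F$, no other occurring monomial agrees with $\kappa$ on this set. At least $2k+2$ indices remain, and at each of them $\kappa_j=x_j=x_j'$. Use $L'_{uj}$ at $k+1$ of these and $L_{uj}$ at the rest. Each of these factors equals $1$ on $\kappa_j$, so $\phi(s_u)$ is the coefficient of $\kappa$, which is nonzero.

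\emph{Case 2: $|F\cup\Delta|\ge2k+2$.} By \eqref{eq:three}, every occurring $\kappa$ with $F(\kappa)=F$ has $|D(\kappa)|\le k$ or $|D'(\kappa)|\le k$. Exchanging $Q$ and $Q'$ if necessary, assume that one of them has $|D(\kappa)|\le k$. Among the occurring $\kappa$ with $F(\kappa)=F$ and $|D(\kappa)|\le k$, choose one for which $D=D(\kappa)$ is maximal under inclusion.

Since $F\subseteq D\subseteq F\cup\Delta$, we have $|\Delta\setminus D|\ge k+2$. Pick $I_0\subseteq\Delta\setminus D$ of size $k+1$, and put $\phi_j=\kappa_j^*$ on $D\cup I_0$. Let $\lambda$ be an occurring monomial that agrees with $\kappa$ on $D\cup I_0$. Then $F(\lambda)\supseteq F$, so $F(\lambda)=F$. On $I_0$ we have $\lambda_j=x_j\ne x_j'$, so $|D'(\lambda)|>k$, and \eqref{eq:three} gives $|D(\lambda)|\le k$. As $D(\lambda)\supseteq D$, maximality gives $D(\lambda)=D$. Hence $\lambda=\kappa$.

At least $d-(2k+1)\ge2k+2$ indices remain, and at each of them $\kappa_j=x_j$. At least $d-|F|-|\Delta|\ge d-3k\ge k+1$ of them lie outside $F\cup\Delta$, where also $\kappa_j=x_j'$. Use $L'_{uj}$ at $k+1$ of the latter and $L_{uj}$ at all other remaining indices. Again $\phi(s_u)$ is the coefficient of $\kappa$.
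\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kruskal}(i)]
Each law in $\cP_\sigma$ is a continuous function of its tables and of the law of $(A,Y,J,Z_J)$. These parameters range over a compact set, so $\cP_\sigma$ is compact.

Suppose that \eqref{eq:lip} fails for every $C$. Then there are $P^{(i)},P'^{(i)}\in\cP_\sigma$ with
\begin{equation}\label{eq:contra}
2\ge\min_\varpi\|(P^{(i)})^\varpi-P'^{(i)}\|_1>i\,\|P^{(i)}_{YZ}-P'^{(i)}_{YZ}\|_1.
\end{equation}
Pass to a subsequence along which the parameters converge, with limiting laws $P,P'$ and table systems $Q,Q'$. By \eqref{eq:contra}, $P_{YZ}=P'_{YZ}$.

Apply Lemma~\ref{lem:match} to the nonzero tensors $P(A=v,Z=\cdot)$ and $P'(A=v,Z=\cdot)$. Each $Q_u$ differs from some $Q'_v$ in at most $2k$ coordinates. Two different points $Q_u$ and $Q_{u'}$ differ in all $d>4k$ coordinates, so they cannot be matched to the same $v$. After one fixed renaming of the classes, $|\Delta(Q_u,Q_u')|\le2k$ for all $u$.

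With this naming, define
\[
s^{(i)}_{u,y}=\frac{P^{(i)}(A=u,Y=y,Z=\cdot)-P'^{(i)}(A=u,Y=y,Z=\cdot)}{\|P^{(i)}-P'^{(i)}\|_1}\in U(Q_u^{(i)},Q_u'^{(i)}).
\]
Then $\sum_{u,y}\|s_{u,y}^{(i)}\|_1=1$, while $\|\sum_us^{(i)}_{u,y}\|_1<1/i$ by \eqref{eq:contra}. Along a further subsequence, $s^{(i)}_{u,y}\to s_{u,y}$. These limits are not all zero, satisfy $\sum_us_{u,y}=0$ for each $y$, and lie in $U(Q_u,Q_u')$ by \eqref{eq:closed}. This contradicts Lemma~\ref{lem:direct} and proves \eqref{eq:lip}.

Let $\tilde P$ be the empirical law of $(Y,Z)$. By the definition of $\hat P$ and the triangle inequality, $\|\hat P_{YZ}-P_{YZ}\|_1\le2\|\tilde P-P_{YZ}\|_1$. The Cauchy--Schwarz inequality gives $\expect\|\tilde P-P_{YZ}\|_1\le\sqrt{2|\cZ|/N}$. Now apply \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kruskal}(ii)]
We use the divided difference of Hermite interpolation at four nodes, each of multiplicity $k+1$. For distinct reals $s_1,\dots,s_4$ and a polynomial $\nu$, put
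\[
\omega(s)=\prod_{i=1}^4(s-s_i)^{k+1},\qquad\rho_i[\nu]=\Res_{s=s_i}\frac{\nu(s)}{\omega(s)},\qquad\rho_i=\rho_i[1],\qquad\theta_i=\frac{\rho_i[s]}{\rho_i}.
\]

\emph{Step 1: choice of nodes.} We claim that the nodes can be chosen so that:
\begin{enumerate}[label=(N\arabic*)]
\item two of the $\rho_i$ are positive and two are negative;
\item $\rho_i+\rho_j\ne0$ for all $i\ne j$;
\item $(\theta_i-\theta_j)^2\ne(\theta_l-\theta_4)^2$ whenever $\{i,j,l\}=\{1,2,3\}$.
\end{enumerate}

Place $\ell\ge2$ of the nodes at $s_0+\eta c_i$, with distinct $c_i$, and let the others converge to points different from $s_0$ as $\eta\downarrow0$. The substitution $s=s_0+\eta x$ gives, for these $\ell$ nodes,
\[
\rho_i=\eta^{1-\ell(k+1)}\big(c_0\gamma_i+o(1)\big),\qquad\gamma_i=\Res_{x=c_i}\prod_{l}(x-c_l)^{-(k+1)},
\]
where the product is over the $\ell$ nodes and $c_0\ne0$ does not depend on $i$.

For $\ell=2$, we have $\gamma_1=-\gamma_2=\binom{-k-1}{k}(c_1-c_2)^{-2k-1}\ne0$. Hence the nodes $(0,\eta,1,1+\eta)$ satisfy (N1) for small $\eta$, and (N1) holds on a nonempty open set.

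For $\ell=3$, each $\gamma_i$ is a rational function of $(c_1,c_2,c_3)$. It is not identically zero, because by the same calculation it is unbounded as $c_i$ approaches one other node. Fix $(c_1,c_2,c_3)$ with all $\gamma_i\ne0$, and take the nodes $(\eta c_1,\eta c_2,\eta c_3,1)$. For $i\le3$, we have $|\rho_i|\to\infty$. Also $\theta_i\to0$, since the numerator $s$ contributes an extra factor $\eta$. Meanwhile
\[
\rho_4\to\binom{-3k-3}{k}\ne0,\qquad\rho_4[s]\to\binom{-3k-2}{k}\ne0.
\]
So for small $\eta$, (N3) holds and (N2) holds for pairs containing $4$. Since $\sum_i\rho_i=0$, (N2) then holds for all pairs. Conditions (N2) and (N3) say that finitely many rational functions of the nodes are nonzero, so they hold on a dense set. This proves the claim.

\emph{Step 2: a linear relation among contaminated laws.} Let $b_t=(1-t,t)^{\otimes d}$, a tensor-valued polynomial of degree $d$ in $t$ with total mass $1$. For small $\epsilon>0$, put $t_i=\frac12+\epsilon s_i$ and
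\[
S_i[\nu]=\Res_{s=s_i}\frac{\nu(s)\,b_{1/2+\epsilon s}}{\omega(s)}.
\]
The total mass of $S_i[\nu]$ is $\rho_i[\nu]$. If $d+\deg\nu\le4k+2$, the rational function is $O(s^{-2})$ at infinity, and therefore
\begin{equation}\label{eq:relation}
\sum_{i=1}^4S_i[\nu]=0.
\end{equation}

The tensor $S_i[\nu]$ equals $\rho_i[\nu]\,b_{t_i}$ plus a combination, with coefficients $O(\epsilon)$, of the derivatives of $b_t$ at $t_i$ of orders $1,\dots,k$. Each such derivative is a sum of product tensors in which at most $k$ factors are differentiated. Thus, if $\rho_i[\nu]\ne0$,
\[
\frac{S_i[\nu](z)}{\rho_i[\nu]}=\sum_{|J|\le k}\Big(\frac1{n_k}+\psi_J(z_J)\Big)\,b_{t_i}(z),
\]
where $n_k$ is the number of sets $J$ in the sum and each $\psi_J$ is $O(\epsilon)$. For small $\epsilon$, every summand is nonnegative. Interpreting it as the probability of the pair $(J,z)$ shows that $S_i[\nu]/\rho_i[\nu]$ is a probability law with at most $k$ invalid proxies relative to the Bernoulli$(t_i)$ table.

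\emph{Step 3: the two models.} Put $\nu_1(s)=\frac12+cs$ and $\nu_0(s)=\frac12-cs$. Take $c=0$ if $d=4k+2$. If $d\le4k+1$, take $c>0$ with $c\max_i|\theta_i|<\frac12$. Then $\rho_i[\nu_y]=\rho_i(\frac12\pm c\theta_i)$ has the sign of $\rho_i$. Let $\bar\rho$ be the sum of the two positive $\rho_i$, which is also minus the sum of the two negative ones.

The classes of the first model are the two indices with $\rho_i>0$, and those of the second are the other two. In each model, set
\[
\pr(A=i,\,Y=y,\,Z=\cdot\,)=\operatorname{sign}(\rho_i)\,S_i[\nu_y]/\bar\rho.
\]
By Step 2, both are probability laws with at most $k$ invalid proxies per applicant. Their tables are linearly independent because the $t_i$ are distinct. By \eqref{eq:relation}, they have the same law of $(Y,Z)$.

The class shares are $|\rho_i|/\bar\rho$, and by (N2) no share in the first model equals a share in the second. The mean group outcomes are $\frac12+c\theta_i$. When $d\le4k+1$ we have $c>0$, so by (N3) the two values of $|\delta|$ differ.
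\end{proof}

\end{document}
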